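\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm,booktabs,pgfplots}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\pgfplotsset{compat=1.16}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\MTE}{\mathrm{MTE}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Up}{Up}

\begin{document}

\title{The Welfare Limits of Subsidy Rules\\ in the Generalized Roy Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A subsidy lets individuals sort themselves into a treatment. \citet{CX} show that it achieves the first-best welfare when the marginal treatment effect (MTE) is decreasing. This study asks how much of that conclusion follows from selection on gains itself. We use the generalized Roy model with an additive private cost that is independent of the gain, allow any real subsidy, and leave subsidy payments out of welfare. First, we show that the first-best can fail in this model, and that the primitive conditions proposed by Chen and Xie do not make the MTE monotone. Next, we find the exact extent of the failure when the cost is unimodal. Normalize welfare to be $0$ under the worse mandate and $1$ under full information. If the optimal subsidy yields $s$, the first-best is at most $s(1+\log(1/s))$, and at most $2s-s^2$ if the cost is also symmetric. Both bounds are sharp at every $s$, so the worst-case losses are $1/e$ and $1/4$. Normal costs with unobserved variances approach the second loss, and no menu of lotteries and transfers reduces either. For both classes of costs, we also give the exact frontier when gains take finitely many values and when they are normal.
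\end{abstract}

\section{Introduction}

Individuals often know more than a policy-maker about their returns to a training program, a degree, or a health product. A subsidy uses this knowledge, because it leaves the final decision to them. \citet{CX} make the argument precise in the \emph{marginal treatment effect} (MTE) framework of \citet{HV}. With payments left out of welfare, subsidies weakly dominate mandates. If the MTE is decreasing, the optimal subsidy also achieves the \emph{first-best} welfare, that of a policy-maker who observes each individual's resistance to treatment.

The economic case for a decreasing MTE is selection on gains. Example 7 and Proposition C.1 of \citet{CX} state that the MTE decreases in a generalized Roy model in which the utility of treatment increases with the individual's gain. This implication is false. Resistance to treatment is only a noisy signal of the gain, and a better signal need not mean a higher expected gain. Their first-best theorem is unaffected, but it no longer tells us how well subsidies perform in the model that motivates it.

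In this paper, we answer that question when the private cost of treatment is additive and independent of the gain. As in Chen and Xie's welfare comparisons, we do not count subsidy payments. We measure welfare on a scale where the worse of the two mandates (treat everyone, treat no one) yields $0$ and treating exactly those who benefit yields $1$. On this scale, let $d$, $s$ and $\varphi$ be the welfare of the better mandate, the optimal subsidy and the first-best policy.

Without a restriction on the cost distribution, the loss $\varphi-s$ can be arbitrarily close to $1$. With a log-concave cost density, it is zero. Our main result covers the cases in between:
\[
\varphi\le s\Big(1+\log\frac1s\Big)\ \text{ for unimodal costs},\qquad
\varphi\le 2s-s^2\ \text{ for symmetric unimodal costs}.
\]
These bounds require only that the gain be integrable and take both signs. Together with $0\le d\le s\le\varphi\le1$, they are the only restrictions in the following sense: every triple $(d,s,\varphi)$ that satisfies them is a limit of examples. The two bounds are the endpoints of a family of exact frontiers indexed by the asymmetry of the cost density.

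The examples rely on unobserved heteroskedasticity. In the symmetric case, the population consists of latent groups whose costs are normal with a common mean and different variances. A subsidy tailored to any one group would be first-best for that group. A common subsidy can lose nearly a quarter of the welfare scale. It can also deliver barely more than half of the first-best gain over the worse mandate. That half, in turn, is always secured by a subsidy equal to the median cost, which requires no knowledge of the gains.

Large losses do not require unusual gain distributions. We find the exact frontier when the gain takes at most $n$ nonzero values. The case $n=2$ covers binary outcomes such as employment, and the worst-case losses are then $1/4$ for unimodal costs and $3-2\sqrt2\approx0.17$ for symmetric unimodal costs. The same two constants are exact for normally distributed gains.

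After a review of related work, Section \ref{sec:model} sets up the model. Section \ref{sec:failure} shows that selection on gains does not deliver the first-best. Section \ref{sec:frontier} derives the frontiers, and Section \ref{sec:implications} draws some implications. Section \ref{sec:conclusion} lists what remains open. The proofs are in Appendix \ref{sec:proofs}.

\subsection{Connection to the literature}

Work on treatment choice following \citet{Manski} and \citet{KT} mostly studies mandates. \citet{CX} and \citet{Liu} use the MTE to study policies that move an instrument. Liu observes that a monotone MTE can be restrictive and bounds the statistical regret of estimated encouragement rules without it. The loss we study remains even when the population is known. \citet{Kang} compares subsidies with mandates by their worst-case welfare when the dependence between preferences and externalities is unknown. Our policy-maker knows the model, and our benchmark is the first-best.

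A subsidy is a cutoff rule applied to a noisy signal. Cutoff rules are optimal under a monotone likelihood ratio \citep{KR,Milgrom}, which for additive noise amounts to log-concavity; see \citet{HH} for the role of log-concavity in the Roy model. The studies closest to ours drop this condition. \citet{CH} show that for any bounded prior, some independent unimodal noise makes a lower signal better news than a higher one. \citet{LL19,LL22} show that stricter screening can lower the average quality of those accepted and that cutoff rules can be suboptimal. \citet{Heinsalu} connects and extends these findings. Thus the possibility of non-monotonicity is known, and the device of mixing informative with very diffuse noise appears in the online appendix of \citet{LL19}. Our contribution is the exact size of the resulting welfare loss, for which we know of no earlier bound.

The proofs reduce the problem to the convolution of two unimodal functions. Such a convolution is unimodal if one factor is log-concave \citep{Ibragimov}. In general it need not be \citep{Chung}, and it can have infinitely many modes \citep{Sato}. We bound its total oscillation sharply. We use the idea, due to \citet{Khintchine}, of writing a unimodal law as a mixture of uniform laws, and our measure of asymmetry is in the spirit of \citet{CJ}. The function $s(1+\log(1/s))$ and the constant $1/e$ are familiar from unit-elastic demand in monopoly pricing \citep[e.g.,][]{CS}. Our examples share the indifference principle of that construction, although no revenue enters our problem.

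\section{The Model}\label{sec:model}

We condition on the observed characteristics and suppress them until Section \ref{sec:implications}. A subsidy rule is then a single number $z\in\mathbb R$, where a negative value is a tax.

\subsection{Data-generating process: the generalized Roy model}

Let $\Delta=Y_1-Y_0$ be an individual's gain from treatment and $V$ her private cost of taking it up. She knows both, and the policy-maker observes neither.

\begin{assumption}[Selection on Gains]\label{a:roy}
The treatment choice under subsidy $z$ is $D(z)=\ind\{\Delta+z\ge V\}$. The cost $V$ is independent of $\Delta$ and has a density $f$. Moreover, $\E|\Delta|<\infty$, $\PP(\Delta>0)>0$ and $\PP(\Delta<0)>0$.
\end{assumption}

The last two conditions exclude only the case in which a mandate is already ideal. The \emph{reservation subsidy} is $R=V-\Delta$, the propensity score is $g(z)=\PP(R\le z)$, and the resistance to treatment is $U_D=g(R)$. Since $R$ has a density, $U_D$ is uniform on $[0,1]$ and determines $R$ almost surely. The MTE is $\MTE(u)=\E[\Delta\mid U_D=u]$.

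The next assumption describes the shape of the cost density with a parameter $\theta\in[0,1/2]$.

\begin{assumption}[$\theta$-Balanced Costs]\label{a:bal}
There are intervals $I(r)=[\ell(r),\ell(r)+r]$, $r\ge0$, satisfying
\begin{equation}\label{e:bal}
\theta(r'-r)\le \ell(r)-\ell(r')\le(1-\theta)(r'-r)\qquad\text{for all } r<r',
\end{equation}
and a random variable $L>0$, such that $V$ is uniform on $I(L)$ given $L$.
\end{assumption}

The intervals play the role of the level sets of $f$, and $\ell(0)$ is a mode. Condition \eqref{e:bal} says that as a level set widens, each end receives at least a fraction $\theta$ of the added length. The extreme values of $\theta$ give the two cases of main interest.

\begin{lemma}[Unimodal Costs]\label{l:uni}
Assumption \ref{a:bal} holds with $\theta=0$ if and only if $V$ has a unimodal density. It holds with $\theta=1/2$ if and only if $V$ has a symmetric unimodal density.
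\end{lemma}

\begin{example}[Unobserved Heteroskedasticity]\label{ex:het}
Let $\zeta$ be standard normal. Let $\varepsilon_\theta$ equal $-\theta|\zeta|$ with probability $\theta$ and $(1-\theta)|\zeta|$ otherwise, the choice being independent of $\zeta$. Its density is less than $1$, and its level sets have endpoints $-\theta r$ and $(1-\theta)r$. The level sets of a scale mixture of $\varepsilon_\theta$ have the same form, so every such mixture is $\theta$-balanced. The variable $\varepsilon_{1/2}$ is normal, and $\varepsilon_0$ is half-normal.
\end{example}

\subsection{Policies and welfare benchmarks}

Following Section 4 of \citet{CX}, welfare is the mean outcome. Net of $\E[Y_0]$, the subsidy $z$ yields
\[
S(z)=\E[\Delta\,\ind\{R\le z\}]=\int_0^{g(z)}\MTE(u)\dd u .
\]
The optimal welfare under direct policies (mandates), subsidies, and policies that observe $U_D$ is, respectively,
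\[
S^*_{\rm dir}=\max\{0,\E\Delta\},\qquad S^*_{\rm sub}=\sup_{z\in\mathbb R}S(z),\qquad S^*_{\rm fb}=\int_0^1\MTE(u)^+\dd u .
\]
These are Chen and Xie's benchmarks when the subsidy has full support. They lie between the welfare $S_{\min}=\min\{0,\E\Delta\}$ of the worse mandate and the full-information welfare $\E[\Delta^+]$. We define
\[
(d,s,\varphi)=\frac{\big(S^*_{\rm dir}-S_{\min},\ S^*_{\rm sub}-S_{\min},\ S^*_{\rm fb}-S_{\min}\big)}{\E[\Delta^+]-S_{\min}} .
\]
Then $0\le d\le s\le\varphi\le1$. The number $d$ is less than $1$, depends only on the gain distribution, and is zero exactly when the average treatment effect is zero.

\begin{remark}
By a standard argument \citep{Myerson}, no richer incentive scheme improves on $S^*_{\rm sub}$. Suppose each individual chooses from a menu of treatment probabilities $a$ and expected transfers $t$ to maximize $t-aR$. If types $R=r$ and $R=r'$ choose $a$ and $a'$, adding their two incentive constraints gives $(a-a')(r'-r)\ge0$. Since $R$ has no atoms, the chosen probability is almost surely a nonincreasing function of $R$. Such a function is a mixture of the rules $\ind\{R\le z\}$ with $z\in[-\infty,\infty]$. Every loss exhibited below is therefore a lower bound for all menus.
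\end{remark}

\section{Selection on Gains Is Not Enough}\label{sec:failure}

If $f$ is log-concave, the signal $R$ has a monotone likelihood ratio. The MTE is then nonincreasing for every gain distribution \citep{Milgrom}, and $s=\varphi$. Symmetry and unimodality do not suffice.

\begin{example}[A Non-Monotone MTE]\label{ex:counter}
Let $\Delta=1$ with probability $2/3$ and $\Delta=-1$ otherwise. Let $f(v)=1/5$ for $|v|\le1$ and $f(v)=1/30$ for $1<|v|\le10$. The density of $R$ is $\frac23f(r+1)+\frac13f(r-1)$, and $S'(r)=\frac23f(r+1)-\frac13f(r-1)$. This gives:
\begin{center}\upshape\small
\begin{tabular}{lcccccc}
\toprule
Range of $R$ & $(-11,-9)$ & $(-9,-2)$ & $(-2,0)$ & $(0,2)$ & $(2,9)$ & $(9,11)$\\
\midrule
$90\times$ probability & 4 & 21 & 26 & 16 & 21 & 2\\
MTE & $1$ & $1/3$ & $11/13$ & $-1/2$ & $1/3$ & $-1$\\
$90\times S$(right endpoint) & 4 & 11 & 33 & 25 & 32 & 30\\
\bottomrule
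\end{tabular}
\end{center}
Hence $(S^*_{\rm dir},S^*_{\rm sub},S^*_{\rm fb})=(30,33,40)/90$. The optimal subsidy closes only $30$ percent of the gap between the better mandate and the first-best.
\end{example}

The utility $z+\Delta-V$ increases in $\Delta$ and ranks subsidies in the same way for all individuals. These are the two conditions of Proposition C.1 in \citet{CX}, so Example \ref{ex:counter} contradicts that proposition. The last step of its proof infers that $\E[\Delta\mid U_D]$ is monotone from the monotonicity of $U_D$ in $\Delta$ for each fixed $V$. Conditioning on $U_D$, however, also changes the distribution of $V$.

If the cost density is unrestricted, the loss can be as large as possible.

\begin{proposition}[No Guarantee without Shape Restrictions]\label{p:none}
For every $d\in[0,1)$ and integer $N\ge1$, there is a model satisfying Assumption \ref{a:roy} with this value of $d$ such that $\Delta\in\{-1,1\}$, $\varphi=1$ and $s\le d+1/N$.
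\end{proposition}

\section{The Welfare Frontier}\label{sec:frontier}

\subsection{An upper bound on the first-best welfare}

We begin by writing welfare as a convolution. For a function $H$ on $\mathbb R$, define the \emph{upward variation}
\[
\Up(H)=\sup\Big\{\sum_{i=1}^m\big(H(z_i)-H(z_{i-1})\big)^+:\ m\ge1,\ z_0<\dots<z_m\Big\}.
\]
Exchanging the labels of the two treatment states replaces $(\Delta,V,z)$ by $(-\Delta,-V,-z)$ and lowers every welfare level by $\E\Delta$. It preserves $(d,s,\varphi)$ and both assumptions, so we may take $\E\Delta\ge0$.

\begin{lemma}[Welfare as a Convolution]\label{l:rep}
Suppose that Assumption \ref{a:roy} holds and $\E\Delta\ge0$. Let
\[
k(y)=\frac{\E[\Delta\,\ind\{\Delta\ge y\}]}{\E[\Delta^+]},\qquad H(z)=\E[k(V-z)] .
\]
Then $k$ is nondecreasing on $(-\infty,0]$, nonincreasing on $[0,\infty)$ and continuous at $0$, with $k(-\infty)=d$, $k(0)=1$ and $k(\infty)=0$. Moreover, $H=S/\E[\Delta^+]$, $s=\sup H>0$ and $\varphi=\Up(H)$.
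\end{lemma}

A subsidy attains the highest point of the welfare curve $H$, while the first-best policy collects all of its rises. The function $k$ is unimodal whatever the gain distribution. We therefore need to know how much the convolution of two unimodal functions can oscillate below a given height.

For $s\in[0,1]$, $\theta\in(0,1/2]$ and $n\ge2$, define
\begin{equation}\label{e:psi}
\Psi_\theta(s)=\frac{s-(1-\theta)s^{1/(1-\theta)}}{\theta},\qquad
\Psi_{\theta,n}(s)=\frac s\theta\left[1-\frac{(1-\theta)^n}{\big(1-\theta s^{1/(n-1)}\big)^{n-1}}\right].
\end{equation}
For $\theta=0$ we use their limits,
\[
\Psi_0(s)=s\Big(1+\log\frac1s\Big),\qquad \Psi_{0,n}(s)=s\big[n-(n-1)s^{1/(n-1)}\big],
\]
with $\Psi_0(0)=0$. Note that $\Psi_{1/2}(s)=2s-s^2$. Also, $\Psi_{\theta,n}(s)\to\Psi_\theta(s)$ as $n\to\infty$, because $(n-1)(1-s^{1/(n-1)})\to\log(1/s)$.

\begin{proposition}[Welfare Frontier]\label{p:upper}
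Under Assumptions \ref{a:roy} and \ref{a:bal}, we have $\varphi\le\Psi_\theta(s)$. If $\Delta$ takes at most $n$ nonzero values, then $\varphi\le\Psi_{\theta,n}(s)$.
\end{proposition}

The proof bounds the first-best by aligning every level set of $k$ with every level set of $f$ separately. A single subsidy can align only one pair of equal length. Because level sets are nested, doing so also aligns the other pairs partially. Each level of $k$ thus gives a lower bound on $s$, and the proposition combines these bounds optimally.

\subsection{Sharpness of the frontier}

\begin{proposition}[Attainable Welfare]\label{p:sharp}
Fix $\theta\in[0,1/2]$, and consider all models satisfying Assumptions \ref{a:roy} and \ref{a:bal}.
\begin{enumerate}
\item[(i)] The closure of the set of triples $(d,s,\varphi)$ is
\[
\{(d,s,\varphi)\in[0,1]^3:\ d\le s\le\varphi\le\Psi_\theta(s)\}.
\]
\item[(ii)] If $\Delta$ is restricted to at most $n\ge2$ nonzero values, the closure of the set of pairs $(s,\varphi)$ is $\{(s,\varphi)\in[0,1]^2:\ s\le\varphi\le\Psi_{\theta,n}(s)\}$. Each such pair is approached by models with $s-d\to0$. For $n=2$, one can take $\Delta\in\{-1,1\}$.
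\end{enumerate}
Both statements remain true if $V$ is restricted to finite scale mixtures of $\varepsilon_\theta$.
\end{proposition}

In the construction, the treatment helps most individuals and causes harms of increasing severity and rarity to the others. The population consists of latent groups with widely separated cost scales. Raising the subsidy draws in the next group, which increases welfare. It then draws in the members of earlier groups who had stayed out to avoid a harm, which reduces welfare again. We choose the group sizes so that all peaks of $H$ have the same limiting height.

\begin{corollary}[Worst-Case Loss]\label{c:loss}
Over all models satisfying Assumptions \ref{a:roy} and \ref{a:bal},
\[
\sup(\varphi-s)=(1-\theta)^{1/\theta}\qquad\text{and}\qquad\inf(s/\varphi)=\theta,
\]
where the first expression is $1/e$ at $\theta=0$. Table \ref{t:loss} gives the corresponding values for $\theta\in\{0,1/2\}$ when $\Delta$ takes at most $n$ nonzero values.
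\end{corollary}

\begin{table}[htbp]
\centering
\caption{Worst-case performance of the optimal subsidy}\label{t:loss}
\medskip
\begin{tabular}{lcccc}
\toprule
& \multicolumn{2}{c}{Unimodal costs} & \multicolumn{2}{c}{Symmetric unimodal costs}\\
Gains & $\sup(\varphi-s)$ & $\inf(s/\varphi)$ & $\sup(\varphi-s)$ & $\inf(s/\varphi)$\\
\midrule
Binary outcome & $1/4$ & $1/2$ & $3-2\sqrt2$ & $2/3$\\
$n$ nonzero values & $(1-1/n)^n$ & $1/n$ & $\frac12(2-2^{1/n})^n$ & $2^{n-1}/(2^n-1)$\\
Unrestricted & $1/e$ & $0$ & $1/4$ & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

The share $\theta$ can be guaranteed without any information about treatment effects.

\begin{proposition}[The Modal Subsidy]\label{p:mode}
Under Assumptions \ref{a:roy} and \ref{a:bal}, the subsidy $z=\ell(0)$ satisfies
\[
S(\ell(0))-S_{\min}\ge\theta\,(S^*_{\rm fb}-S_{\min}).
\]
\end{proposition}

For symmetric unimodal costs, this is the subsidy equal to the median cost. By Corollary \ref{c:loss} and the remark in Section \ref{sec:model}, no menu guarantees a larger share, even if it is designed with full knowledge of both distributions.

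\subsection{The frontier for a given gain distribution}

Proposition \ref{p:sharp} chooses both distributions adversarially. We now hold the gain distribution fixed.

\begin{proposition}[Fixed Gains]\label{p:fixed}
Fix a gain distribution as in Assumption \ref{a:roy}, and hence $d$. Let
\[
\Gamma_{\theta,d}(s)=s+\frac{(1-\theta)\,d\,(1-s)}{1-\theta d}.
\]
\begin{enumerate}
\item[(i)] For every $\theta\in[0,1/2]$ and $s_0\in[d,1]$, there is a sequence of cost distributions, each a mixture of two scalings of $\varepsilon_\theta$, along which $s\to s_0$ and $\liminf\varphi\ge\Gamma_{\theta,d}(s_0)$.
\item[(ii)] If $\Delta$ has a log-concave density, then $\varphi\le\Gamma_{0,d}(s)$ for every unimodal cost density.
\item[(iii)] If $\Delta$ has a log-concave density that is symmetric about its mean, then $\varphi\le\Gamma_{1/2,d}(s)$ for every symmetric unimodal cost density.
\end{enumerate}
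\end{proposition}

Take $s_0=d$ in part (i). Whenever the average treatment effect is nonzero, normal costs with two latent variances can make the advantage of subsidies over the better mandate arbitrarily small, while the advantage of the first-best stays bounded away from zero.

For normal gains, all three parts apply. The worst-case loss is exactly $d(1-d)$ for unimodal costs and $d(1-d)/(2-d)$ for symmetric unimodal costs. As the mean gain varies, $d$ ranges over $[0,1)$, and the largest values of these losses are $1/4$ and $3-2\sqrt2$.

\subsection{Graphical Illustration}

The left panel of Figure \ref{f:main} shows the MTE in Example \ref{ex:counter}. To reach the second region where it is positive, a subsidy must also attract the negative region before it. The right panel shows the frontiers. The vertical distance from each curve to the diagonal is the worst-case loss at that value of $s$.

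\begin{figure}[htbp]
\centering
\begin{tikzpicture}
\begin{axis}[width=0.46\textwidth,height=7cm,xmin=0,xmax=1,ymin=-1.1,ymax=1.1,xlabel={$u$},ylabel={$\MTE(u)$}]
\addplot[thick,const plot] coordinates {(0,1) (0.0444,0.3333) (0.2778,0.8462) (0.5667,-0.5) (0.7444,0.3333) (0.9778,-1) (1,-1)};
\addplot[gray] coordinates {(0,0) (1,0)};
\end{axis}
\end{tikzpicture}\hfill
\begin{tikzpicture}
\begin{axis}[width=0.46\textwidth,height=7cm,xmin=0,xmax=1,ymin=0,ymax=1,xlabel={Subsidy welfare $s$},ylabel={First-best welfare $\varphi$},legend pos=south east,legend style={font=\scriptsize},samples=150]
\addplot[thick,red,domain=0.0005:1]{x*(1-ln(x))};\addlegendentry{Unimodal}
\addplot[thick,blue,domain=0:1]{2*x-x^2};\addlegendentry{Symmetric}
\addplot[thick,blue,dashed,domain=0:1]{2*x-x/(2-x)};\addlegendentry{Symm., $n=2$}
\addplot[black,domain=0:1]{x};\addlegendentry{Log-concave}
\end{axis}
\end{tikzpicture}
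\caption{A non-monotone MTE under selection on gains (left), and the welfare frontier by class of cost density (right).}\label{f:main}
\end{figure}

\section{Implications of the Frontier}\label{sec:implications}

\subsection{Personalized rules and identification}

Let $G_{\rm sub}$, $G_{\rm fb}$ and $G_{\rm full}$ be the gains of the optimal subsidy, the first-best policy and the full-information policy over the worse mandate. Proposition \ref{p:upper} reads
\begin{equation}\label{e:G}
G_{\rm fb}\le G_{\rm full}\,\Psi_\theta(G_{\rm sub}/G_{\rm full}).
\end{equation}
Suppose that $\E|\Delta|<\infty$ and that both assumptions hold conditionally on covariates $X$, with a common $\theta$. The function $\Psi_\theta$ is concave. By Jensen's inequality with weights proportional to $G_{\rm full}(X)$, inequality \eqref{e:G} also holds for the averages of the three conditional gains. The bound therefore applies to personalized subsidy rules.

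The gains $G_{\rm sub}$ and $G_{\rm fb}$ are functionals of the MTE curve, so they are identified when that curve is. Symmetric unimodal costs then have the refutable implication $G_{\rm fb}<2G_{\rm sub}$. The gain $G_{\rm full}$ depends on the joint distribution of the potential outcomes, and \eqref{e:G} bounds it from below by identified quantities:
\[
G_{\rm full}\ge G_{\rm sub}\exp\Big(\frac{G_{\rm fb}}{G_{\rm sub}}-1\Big)\quad(\theta=0),\qquad
G_{\rm full}\ge\frac{G_{\rm sub}^2}{2G_{\rm sub}-G_{\rm fb}}\quad(\theta=1/2).
\]

\subsection{Convolutions of unimodal densities}

The frontier also gives a quantitative counterpart to the examples of \citet{Chung} and \citet{Sato}.

\begin{corollary}[Oscillation of a Convolution]\label{c:conv}
Let $f$ and $h$ be unimodal densities with $M=\sup h<\infty$, and let $m=\sup(f*h)$. The total variation of $f*h$ is at most $2m(1+\log(M/m))$. If $f$ is symmetric, it is at most $4m-2m^2/M$. In each case, equality is approached along pairs for which $m/M$ tends to any given value in $(0,1)$.
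\end{corollary}

\section{Conclusion}\label{sec:conclusion}

In the generalized Roy model with independent costs, selection on gains does not make subsidies first-best. We have determined how far they can fall short when the cost density is unimodal, and shown that richer incentive schemes cannot close the gap. The frontiers are approached as the latent cost scales move apart, so a bound on their ratio may give smaller losses. We have not determined the worst case for a given cost density, the frontier for fixed gains beyond parts (ii) and (iii) of Proposition \ref{p:fixed}, or the frontier when subsidy payments enter welfare.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs of the Results in the Main Text}\label{sec:proofs}

We take $\E\Delta\ge0$ throughout. We use three elementary properties of $\Up$. The upward variation of a mixture of functions is at most the same mixture of their upward variations. The functional $\Up$ is lower semicontinuous under pointwise convergence. Finally, $\Up(H)=\int(H')^+$ if $H$ is absolutely continuous.

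\begin{proof}[Proof of Lemma \ref{l:uni}]
Under Assumption \ref{a:bal}, $f(v)=\E[\ind\{v\in I(L)\}/L]$. All the intervals contain $\ell(0)$, and they are centered there if $\theta=1/2$. This proves the ``only if'' statements.

Conversely, let $f$ be unimodal with mode $v_0$. The closures of the sets $\{f>t\}$, $t>0$, that have positive length are nested bounded intervals containing $v_0$. The identity $f=\int_0^\infty\ind\{f>t\}\dd t$ writes $f$ as a mixture of the uniform densities on them. If one of these intervals has length $r$, let $\ell(r)$ be its left endpoint, and put $\ell(0)=v_0$. Nesting gives \eqref{e:bal} with $\theta=0$ on the set where $\ell$ is defined. Extend $\ell$ by continuity to the closure of that set, linearly across its gaps, and with slope $-1/2$ beyond its supremum. This preserves \eqref{e:bal}. If $f$ is symmetric about $v_0$, the construction gives $\ell(r)=v_0-r/2$.
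\end{proof}

\begin{proof}[Proof of Lemma \ref{l:rep}]
Raising $y$ removes negative terms from $\E[\Delta\ind\{\Delta\ge y\}]$ while $y\le0$, and positive terms afterwards. The limits and the continuity at $0$ follow by dominated convergence. Here $S_{\min}=0$ and $d=\E\Delta/\E[\Delta^+]$.

By independence, $S(z)=\E[\Delta\ind\{\Delta\ge V-z\}]=\E[\Delta^+]H(z)$. Hence $s=\sup H$, which is positive because $k\ge0$ and $k>0$ near $0$. By Fubini's theorem, for every Borel set $B$,
\[
\E[\Delta\ind\{R\in B\}]=\int_B\E[\Delta f(r+\Delta)]\dd r .
\]
Thus $S$ is absolutely continuous with $S'(r)=\E[\Delta f(r+\Delta)]$. Observing $U_D$ is equivalent to observing $R$, so $S^*_{\rm fb}$ is the supremum of the last display over $B$. It equals $\int(S')^+=\Up(S)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:none}]
Let $\PP(\Delta=1)=1/(2-d)$, and let $V$ be uniform on $\bigcup_{i=1}^N(4i,4i+1)$, with distribution function $F$. Modulo $4$, $R$ lies in $(3,4)$ if $\Delta=1$ and in $(1,2)$ if $\Delta=-1$. Hence $R$ reveals $\Delta$, and $\varphi=1$. An interval of length $2$ meets at most one component of the support of $V$. Therefore
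\[
H(z)=F(z+1)-F(z-1)+d\cdot F(z-1)\le 1/N+d.\qedhere
\]
\end{proof}

Proposition \ref{p:upper} rests on three lemmas. Under Assumption \ref{a:bal}, define
\[
C(r)=\E\big[\min\{L,r\}/L\big],\qquad r\in[0,\infty].
\]
This function is nondecreasing, with $C(0)=0$ and $C(\infty)=1$. For finite $r$ it equals $\PP(V\in I(r))$.

\begin{lemma}[Overlap of Intervals]\label{l:overlap}
Suppose that Assumption \ref{a:bal} holds. Let $J$ be an interval of length $r'\in[0,\infty]$.
\begin{enumerate}
\item[(i)] The function $z\mapsto\PP(V\in J+z)$ has upward variation at most $C(r')$.
\item[(ii)] If the closure of $J$ contains $I(r)$, then $\PP(V\in J)\ge(1-\theta)C(r)+\theta C(r')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given $L$, the length of $I(L)\cap(J+z)$ is a quasi-concave function of $z$ with values in $[0,\min\{L,r'\}]$. Its upward variation is thus at most $\min\{L,r'\}$. Divide by $L$ and take expectations.

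(ii) It suffices to show that
\[
|I(L)\cap J|\ge(1-\theta)\min\{L,r\}+\theta\min\{L,r'\}.
\]
If $L\le r$, both sides equal $L$. Let $L>r$. By \eqref{e:bal}, $I(L)$ extends beyond $I(r)$ by at least $e=\theta(L-r)$ on each side. The interval $J$ extends beyond $I(r)$ by amounts $a,b\ge0$ with $a+b=r'-r$. Hence
\[
|I(L)\cap J|\ge r+\min\{a,e\}+\min\{b,e\}\ge r+\min\{r'-r,e\}\ge r+\theta\big(\min\{L,r'\}-r\big).\qedhere
\]
\end{proof}

Given numbers $p_1,\dots,p_n\ge0$ and $\kappa_1,\dots,\kappa_n\in[0,1]$, we write
\begin{equation}\label{e:PT}
P_j=\sum_{i\le j}p_i,\qquad T_j=\sum_{i>j}p_i\kappa_i,\qquad c_j=P_j\kappa_j+\theta T_j .
\end{equation}
Given $s\in(0,1]$ and $n\ge2$, we also write
\begin{equation}\label{e:x}
\rho=s^{1/(n-1)},\qquad x=\frac{(1-\theta)\rho}{1-\theta\rho},\qquad w=x^{n-1}.
\end{equation}
Then $x\in(0,1]$ and $x=\rho(1-\theta+\theta x)$, so $w=s(1-\theta+\theta x)^{n-1}$. For $\theta>0$, definition \eqref{e:psi} becomes $\Psi_{\theta,n}(s)=(s-(1-\theta)w)/\theta$.

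\begin{lemma}[A Finite Program]\label{l:program}
Let $n\ge2$, $\theta\in[0,1/2]$ and $s\in(0,1]$. If $P_n\le1$ and $c_j\le s$ for $j=1,\dots,n$, then $T_0\le\Psi_{\theta,n}(s)$.
\end{lemma}

\begin{proof}
First let $\theta>0$. Define $\kappa(t)=\kappa_j$ on $(P_{j-1},P_j]$ and $\kappa(t)=0$ on $(P_n,1]$. Put
\[
\eta(t)=s-\theta\int_t^1\kappa(t')\dd t' .
\]
The constraints say that $\eta(P_j)\ge P_j\kappa_j$. Let $t_j=\max\{w,P_j\}$, so that $\eta(t_n)=s$.

Take $j\ge2$. If $t_j>t_{j-1}$, then $t_j=P_j$ and $\kappa=\kappa_j\le\eta(t_j)/t_j$ on $(t_{j-1},t_j]$. Consequently,
\[
\eta(t_{j-1})\ge\eta(t_j)\Big(1-\theta+\theta\frac{t_{j-1}}{t_j}\Big).
\]
This also holds if $t_j=t_{j-1}$. The $n-1$ ratios $t_{j-1}/t_j$ have product $t_1/t_n\ge w=x^{n-1}$, and $a\mapsto\log(1-\theta+\theta e^a)$ is increasing and convex. Multiplying the inequalities and applying Jensen's inequality gives
\[
\eta(t_1)\ge s(1-\theta+\theta x)^{n-1}=w .
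\]
Next, $\int_0^{t_1}\kappa\le\eta(t_1)$. If $t_1=w$, this follows from $\kappa\le1$ and the last display. If $t_1=P_1$, it is the first constraint. Therefore
\[
T_0=\int_0^{t_1}\kappa+\frac{s-\eta(t_1)}{\theta}\le\frac{s-(1-\theta)\eta(t_1)}{\theta}\le\frac{s-(1-\theta)w}{\theta}=\Psi_{\theta,n}(s).
\]

Now let $\theta=0$. If $s=1$, the claim is $T_0\le1$, which is clear. Otherwise, since $T_j\le1$, the constraints hold with the parameters $(\theta',s+\theta')$ for all small $\theta'>0$. Hence $T_0\le\Psi_{\theta',n}(s+\theta')$, and the right side tends to $\Psi_{0,n}(s)$ as $\theta'\downarrow0$.
\end{proof}

\begin{lemma}[Oscillation Bound]\label{l:osc}
Suppose that Assumption \ref{a:bal} holds. Let $k:\mathbb R\to[0,1]$ be any quasi-concave function with $k(\infty)=0$. Suppose that $H(z)=\E[k(V-z)]\le s$ for all $z$, where $s\in(0,1]$. Then $\Up(H)\le\Psi_\theta(s)$. If $k$ takes at most $n$ positive values, where $n\ge2$, then $\Up(H)\le\Psi_{\theta,n}(s)$.
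\end{lemma}

\begin{proof}
We start with the second claim and may assume $k\not\equiv0$. List the positive values as $\kappa_1\ge\dots\ge\kappa_n$, with repetitions if necessary. Put $\kappa_{n+1}=0$ and $q_j=\kappa_j-\kappa_{j+1}$. The sets $J_j=\{k\ge\kappa_j\}$ are increasing intervals that are bounded above, and
\[
H(z)=\sum_{j=1}^n q_j\,\PP(V\in J_j+z).
\]
Let $r_j=|J_j|$, $P_j=C(r_j)$, $P_0=0$ and $p_j=P_j-P_{j-1}$. Lemma \ref{l:overlap}(i) and summation by parts give
\begin{equation}\label{e:up}
\Up(H)\le\sum_jq_jC(r_j)=\sum_jp_j\kappa_j=T_0 .
\end{equation}

We next check that $c_j\le s$. If $r_j<\infty$, choose $z$ so that the closure of $J_j+z$ is $I(r_j)$. Lemma \ref{l:overlap}(ii) applies to $J_i+z$ for every $i\ge j$. Dropping the other terms,
\[
s\ge H(z)\ge\sum_{i\ge j}q_i\big[P_j+\theta(P_i-P_j)\big]=P_j\kappa_j+\theta T_j=c_j .
\]
If $r_j=\infty$, then $P_j=1$ and $T_j=0$. In this case $J_j$ is unbounded below, so $s\ge\liminf_{z\to\infty}H(z)\ge\kappa_j=c_j$. Lemma \ref{l:program} and \eqref{e:up} now prove the second claim.

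For general $k$, apply this claim to $k_n=\lfloor nk\rfloor/n$. The corresponding functions $H_n$ are at most $s$ and converge to $H$. Hence $\Up(H)\le\liminf_n\Up(H_n)\le\lim_n\Psi_{\theta,n}(s)=\Psi_\theta(s)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:upper}]
Combine Lemmas \ref{l:rep} and \ref{l:osc}. If $\Delta$ takes at most $n$ nonzero values, then $k$ is a step function with at most $n$ jumps whose last value is $0$. It thus takes at most $n$ positive values.
\end{proof}

The next lemma shows that the finite program loses nothing.

\begin{lemma}[Construction]\label{l:construct}
Let $m\ge2$ and $1=\kappa_1>\dots>\kappa_m\ge0$, and let $p_1,\dots,p_m\ge0$ sum to one. There is a sequence of models in which $\Delta$ takes $m$ nonzero values, $V$ is a finite scale mixture of $\varepsilon_\theta$, and, in the notation \eqref{e:PT},
\[
d=\kappa_m,\qquad s\to\max_jc_j,\qquad\varphi\to T_0 .
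\]
For $m=2$, these models have $\Delta\in\{-1,1\}$.
\end{lemma}

\begin{proof}
Let $N\to\infty$ and define the scales
\[
\sigma_j=N^{4j-6},\quad z_j=N^{4j-5}\quad(1\le j\le m),\qquad b_j=N^{4j-4},\quad\tau_j=N^{4j-3}\quad(1\le j<m).
\]
Each term of $\sigma_1,z_1,b_1,\tau_1,\sigma_2,\dots$ is $N$ times the previous one, and $b_1=1$. Set $b_0=-1$, $b_m=\infty$, $\tau_0=-\infty$ and $\tau_m=\infty$.

Let $\Delta$ take the value $1$ with weight $1$ and, for $1\le j<m$, the value $-b_j$ with weight $(\kappa_j-\kappa_{j+1})/b_j$. Normalize the weights to sum to one. Then
\[
k=\kappa_j\ \text{ on }(-b_j,-b_{j-1}]\quad(1\le j\le m),\qquad k=0\ \text{ on }(1,\infty),
\]
so $d=\kappa_m$. Let $V=\sigma_i\varepsilon_\theta$ with probability $p_i$. Then $H=\sum_ip_iH_i$, where $H_i(z)=\E[k(\sigma_i\varepsilon_\theta-z)]$.

\emph{Step 1: upper bound on $s$.} We have
\[
k(y)\le\kappa_i\ind\{y\le1\}+\ind\{-b_{i-1}<y\le1\}.
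\]
The last interval is empty for $i=1$ and has length $o(\sigma_i)$ otherwise. As the density of $\varepsilon_\theta$ is less than $1$,
\[
H_i(z)\le\kappa_i\,\PP(\sigma_i\varepsilon_\theta\le1+z)+o(1)\quad\text{uniformly in }z.
\]
Let $z\in[\tau_{j-1},\tau_j]$. For $i=j$, this bound is at most $\kappa_j+o(1)$. For $i>j$, it is at most $\theta\kappa_i+o(1)$, because $1+\tau_j=o(\sigma_i)$ and $\PP(\varepsilon_\theta\le0)=\theta$. For $i<j$, with probability tending to one,
\[
\sigma_i\varepsilon_\theta-z\le\sigma_i\varepsilon_\theta-\tau_{j-1}\le-b_{j-1},
\]
so $H_i(z)\le\kappa_j+o(1)$. Hence $H\le c_j+o(1)$ uniformly on $[\tau_{j-1},\tau_j]$, and $\limsup s\le\max_jc_j$.

\emph{Step 2: peaks and troughs.} Fix a nonzero realization of $\varepsilon_\theta$. For large $N$, the value of $k(\sigma_i\varepsilon_\theta-z_j)$ is $\kappa_j$ if $i\le j$, and $\kappa_i\ind\{\varepsilon_\theta<0\}$ if $i>j$. For $j\ge2$, the value of $k(\sigma_i\varepsilon_\theta-\tau_{j-1})$ is eventually $\kappa_j$ if $i<j$, and $\kappa_i\ind\{\varepsilon_\theta<0\}$ if $i\ge j$. By dominated convergence,
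\[
H(z_j)\to c_j\quad(j\ge1),\qquad H(\tau_{j-1})\to c_j-(1-\theta)p_j\kappa_j\quad(j\ge2).
\]
With Step 1, this gives $s\to\max_jc_j$. Now add the increments of $H$ over the disjoint intervals $(\tau_{j-1},z_j)$, using $H(-\infty)=0$:
\[
\liminf\varphi\ge c_1+(1-\theta)T_1=p_1+T_1=T_0 .
\]

\emph{Step 3: upper bound on $\varphi$.} Apply the inequality in \eqref{e:up} to the cost $\sigma_i\varepsilon_\theta$, for which $C(r)\le\min\{1,r/\sigma_i\}$. With $\kappa_{m+1}=0$,
\[
\Up(H_i)\le\sum_{j=1}^m(\kappa_j-\kappa_{j+1})\min\{1,(1+b_j)/\sigma_i\}\le\kappa_i+o(1).
\]
Thus $\varphi\le\sum_ip_i\Up(H_i)\le T_0+o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:sharp}]
Both regions are closed, and they contain all attainable points by Proposition \ref{p:upper}. For the converse, fix $s\in(0,1)$ and $n\ge2$. With $\rho$, $x$ and $w$ from \eqref{e:x}, choose
\[
\kappa_j=\rho^{j-1},\qquad P_j=x^{n-j}\qquad(1\le j\le n).
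\]
Then $c_n=\kappa_n=s$. For $j\ge2$,
\[
c_j-c_{j-1}=P_j\kappa_j\big[1-x/\rho-\theta(1-x)\big]=0,
\]
so every $c_j$ equals $s$. If $\theta>0$, the equation $c_1=s$ gives $T_0=w+(s-w)/\theta=\Psi_{\theta,n}(s)$. If $\theta=0$, then $x=\rho$ and $T_0=s+(n-1)s(1-\rho)=\Psi_{0,n}(s)$.

Now replace the weight vector $p$ by $\lambda p+(1-\lambda)(0,\dots,0,1)$, where $\lambda\in[0,1]$. Then $c_n=s$ and $c_j=\lambda s+(1-\lambda)\theta s\le s$ for $j<n$, while $T_0=\lambda\Psi_{\theta,n}(s)+(1-\lambda)s$. By Lemma \ref{l:construct}, every triple $(s,s,\varphi)$ with $s\le\varphi\le\Psi_{\theta,n}(s)$ is a limit of models with $n$ gain values. The endpoints $s\in\{0,1\}$ follow by continuity. This proves (ii).

For (i), take any $d\in[0,s)$ and append $\kappa_{n+1}=d$ with $p_{n+1}=0$. This leaves $T_0$ and $c_1,\dots,c_n$ unchanged, and $c_{n+1}=d$. So $(d,s,\varphi)$ is a limit of models whenever $s\le\varphi\le\Psi_{\theta,n}(s)$ for some $n$. These triples are dense in the stated region, because $\Psi_{\theta,n}\to\Psi_\theta$ and $\Psi_\theta$ is continuous.
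\end{proof}

\begin{proof}[Proof of Corollary \ref{c:loss}]
By Proposition \ref{p:sharp}, it suffices to optimize along the frontiers. Let $\theta>0$. The difference $\Psi_\theta(s)-s=\frac{1-\theta}{\theta}(s-s^{1/(1-\theta)})$ is largest where $s^{\theta/(1-\theta)}=1-\theta$, and its value there is $(1-\theta)^{1/\theta}$. For finite $n$, we have $\Psi_{\theta,n}(s)-s=\frac{1-\theta}{\theta}(\rho^{n-1}-x^{n-1})$. The derivative in $\rho$ has the sign of $(1-\theta\rho)^n-(1-\theta)^{n-1}$. At its zero, the loss equals $(1-\theta)\rho^n$, and for $\theta=1/2$ this zero is $\rho=2-2^{1/n}$.

For $\theta=0$, the two losses are $s\log(1/s)$ and $(n-1)\rho^{n-1}(1-\rho)$. Their maxima are $1/e$ and $(1-1/n)^n$.

Finally, $s/\Psi_\theta(s)$ and $s/\Psi_{\theta,n}(s)$ increase in $s$. As $s\downarrow0$, the first tends to $\theta$. The second tends to $\theta/(1-(1-\theta)^n)$, or to $1/n$ if $\theta=0$. A binary outcome has $\Delta\in\{-1,0,1\}$ and is covered by the case $n=2$.
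\end{proof}

\begin{proof}[Proof of Proposition \ref{p:mode}]
For $t\in(0,1)$, the set $J_t=\{k>t\}$ is an interval containing $0$, and $H(z)=\int_0^1\PP(V\in J_t+z)\dd t$. Lemma \ref{l:overlap}(i) gives $\varphi\le\int_0^1C(|J_t|)\dd t$. The interval $J_t+\ell(0)$ contains $I(0)$, so Lemma \ref{l:overlap}(ii) with $r=0$ gives $H(\ell(0))\ge\theta\int_0^1C(|J_t|)\dd t$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:fixed}]
(i) Let $p=(s_0-\theta d)/(1-\theta d)$. Let $V=\varepsilon_\theta/N$ with probability $p$ and $V=N\varepsilon_\theta$ otherwise. The function $k(y)-d\,\ind\{y<0\}$ is bounded and vanishes at $\pm\infty$, and the density of $N\varepsilon_\theta$ is less than $1/N$. Hence, uniformly in $z$,
\[
H(z)=p\,\E[k(\varepsilon_\theta/N-z)]+(1-p)\,d\,\PP(N\varepsilon_\theta<z)+o(1).
\]
For $z\le\sqrt N$, this is at most $p+(1-p)\theta d+o(1)=s_0+o(1)$. For $z\ge\sqrt N$, the expectation tends to $d$ uniformly, so $H(z)\le d+o(1)$. Since $k$ is continuous at $0$, we have $H(0)\to s_0$. Thus $s\to s_0$. Also, $H(\sqrt N)\to pd+(1-p)\theta d$ and $H(\infty)=d$. Adding the increments over $(-\infty,0)$ and $(\sqrt N,\infty)$ gives
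\[
\liminf\varphi\ge s_0+(1-\theta)(1-p)d=\Gamma_{\theta,d}(s_0).
\]

For the other two parts, let $\mu$ be the density of $\Delta$ and $A=\E[\Delta^+]$. In each part we write $k=k_1+k_2$, where $k_1$ is nonincreasing from $d$ to $0$. With $H_i(z)=\E[k_i(V-z)]$, this gives $\varphi\le d+\Up(H_2)$.

(ii) Take $k_1=\min\{k,d\}$ and $k_2=(k-d)^+$. Choose $y_d\in(0,\infty]$ with $k(y_d)=d$. Then
\[
Ak_2(y)=\int_{-\infty}^y|\delta|\mu(\delta)\dd\delta\quad(y\le0),\qquad
Ak_2(y)=\int_y^\infty\delta\mu(\delta)\ind\{\delta\le y_d\}\dd\delta\quad(y\ge0).
\]
Tail integrals of a log-concave function are log-concave \citep{Prekopa}. So $k_2$ is log-concave on each half-line. It is continuous and maximal at $0$, hence log-concave on $\mathbb R$. It vanishes at $\pm\infty$ and is therefore integrable. The convolution of a log-concave density with a unimodal density is unimodal \citep{Ibragimov}. Thus $\Up(H_2)=\sup H_2$. Since $k\le1$, we have $k_2\le(1-d)k$, so $\sup H_2\le(1-d)s$. Hence $\varphi\le d+(1-d)s=\Gamma_{0,d}(s)$.

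(iii) Shift $V$ so that it is symmetric about $0$, which only shifts the argument of $H$. For $y\ge0$, let
\[
\alpha(y)=1-k(y)=\frac1A\int_0^y\delta\mu(\delta)\dd\delta,\qquad
\beta(y)=1-k(-y)=\frac1A\int_0^y\delta\mu(-\delta)\dd\delta .
\]
Then $\alpha(\infty)=1$ and $\beta(\infty)=1-d$. Write $\mu(\delta)=\mu_0(\delta-a)$, where $a\ge0$ and $\mu_0$ is even and log-concave, so that $\mu(-\delta)=\mu_0(\delta+a)$. For $0\le\delta<\delta'$, it follows that
\[
\mu(-\delta)\le\mu(\delta)\qquad\text{and}\qquad\mu(\delta)\mu(-\delta')\le\mu(\delta')\mu(-\delta).
\]
The first inequality shows that $\alpha-\beta$ is nondecreasing. Multiply the second by $\delta\delta'$ and integrate over $0\le\delta\le y<\delta'$. This yields $\alpha(1-d-\beta)\le(1-\alpha)\beta$, that is, $(1-d)\alpha\le\beta$.

Take $k_2(y)=1-d-\beta(|y|)$. Then $k_1=k-k_2$ equals $d$ for $y\le0$ and $d-(\alpha-\beta)(y)$ for $y>0$, so it is nonincreasing from $d$ to $0$. The level sets of $k_2$ are intervals centered at $0$, as are the intervals $I(r)$. With $\bar\beta=\E[\beta(|V|)]$, Lemma \ref{l:overlap}(i) therefore gives $\Up(H_2)\le\E[k_2(V)]=1-d-\bar\beta$. So $\varphi\le1-\bar\beta$. On the other hand, by the symmetry of $V$,
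\[
1-s\le1-H(0)=\tfrac12\,\E\big[\alpha(|V|)+\beta(|V|)\big]\le\frac{2-d}{2(1-d)}\,\bar\beta .
\]
Hence $\varphi\le1-2(1-d)(1-s)/(2-d)=\Gamma_{1/2,d}(s)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:conv}]
Apply Lemma \ref{l:osc} with $k(y)=h(-y)/M$, so that $H=(f*h)/M$ and $s=m/M$. Since $H$ vanishes at $\pm\infty$, its total variation is $2\Up(H)$. For sharpness, use the models with $d=0$ from the proof of Proposition \ref{p:sharp}(i). In them $k$ has bounded support, so $h(y)=k(-y)/\int k$ is a bounded unimodal density.
\end{proof}

\end{document}
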